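# How to Compete with the Best Weighted Vote when Outcomes Remain Unknown and Competences Keep Changing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of $m$ experts estimates a sequence of binary events whose outcomes are never revealed. Known methods of learning how to weight such experts assume that their competences are constant, drift slowly, or have some prescribed structure.

We assume only that on each event the experts err independently and each is correct with probability at least $1/2$. An adversary may choose all these probabilities anew for every event.

Our main result is a deterministic online polynomial time strategy that satisfies a Perceptron-type mistake bound with no feedback at all. For every fixed weighted vote, its expected number of mistakes is at most $O(m\log m)$ plus the expected number of events on which that vote is wrong or wins narrowly. Here "narrowly" means by at most a large absolute constant times the Euclidean norm of the weights. The additive term does not depend on the number $n$ of events, and it is optimal up to the factor $\log m$ even among strategies that see the outcomes.

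If the competences are also bounded away from 1, no margin is needed. The expected error rate is then at most $\varepsilon e^{O(\sqrt{\log(1/\varepsilon)})}+O(m\log m/n)$, where $\varepsilon$ is that of the best weighted vote.

## 1 Introduction

The classical theorems on using expert advice, like the Perceptron theorem, need no stationary model of the data (see [6, 15]). They bound the number of mistakes on an arbitrary sequence in terms of the best fixed rule. In return they need the outcome of each event to be revealed.

Mitina and Vereshchagin [14] asked what can be done when it is not. They regarded it as natural to require only that the performance of each expert stay above some number exceeding $1/2$, or inside a subinterval of $(1/2,1)$. For simplicity they then gave each expert one constant probability of being correct, called his or her *competence*. This is the symmetric case of the Dawid–Skene model [7], on which most of the later theory rests.

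Constancy is a serious restriction. Suppose that $k$ members of a large panel have competence $0.6$ on every question. The other members know the answers to half of the questions and guess on the rest. They agree with one another more often, and their average competence $0.75$ is higher. Even if we are told all the average competences, the rule that would be optimal for them errs on almost a quarter of the questions when $m\gg k^2$. The majority of the $k$ steady members errs with probability $e^{-\Omega(k)}$.

In the present paper we keep the independence assumed in [14] and drop the constancy. Before each event an adversary chooses the outcome and arbitrary competences in $[1/2,1]$. In particular, the experts may be correlated through any hidden feature of the event, such as its topic or difficulty, provided that given this feature they are independent and no worse than a coin.

Competences cannot be estimated in this model, since each of them is used only once. So we compare a strategy with weighted votes directly. Let $v$ be a vector of nonnegative weights of Euclidean norm 1. Its *margin* on an event is the weight of the experts who are right minus the weight of those who are wrong. Let $L_\gamma(v)$ be the expected number of events on which the margin is at most $\gamma$.

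Our main result (Theorem 1) is a polynomial time strategy, with no parameters to tune, whose expected number $M$ of mistakes satisfies
$$M\le L_{\gamma_0}(v)+O(m\log m)\qquad\text{and}\qquad M=O\big(L_7(v)+m\log m\big)$$
for all $v$ and $n$. Here $\gamma_0$ is a large absolute constant. The vector $v$ may even move, at a cost of $O(m\log m)$ per unit of distance.

For example, suppose that some unknown committee of 100 experts always votes for the truth by at least 86 to 14. Then the strategy makes $O(m\log m)$ mistakes in expectation over an infinite sequence of events, although it is never told of any of them.

The closest earlier results all restrict the competences.

- For constant competences, efficient estimators are given in [4, 10, 14, 21], and the optimal error exponent was found by Gao, Lu and Zhou [8].
- Whitehill et al. [20] and Khetan and Oh [11] allow one difficulty parameter per event.
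- Shah, Balakrishnan and Wainwright [17] allow a competence matrix that is monotone after reordering its rows and columns. They note that their error exponents do not adapt to the strength of the experts.
- Mazzetto et al. [13] estimate drifting competences. Their bound contains the drift within a time window, so it says nothing when competences jump on every event.
- Liu and Helmbold [12] prove regret bounds without feedback against the best single expert, under assumptions on the error rates of a reference answer.

We know of no earlier bound against the best weighted vote for unrestricted competences in $[1/2,1]$.

The proof has three ingredients. First, a vote cannot often be wrong without often being close, and closeness can be observed. This is akin to the expansion assumption in the theory of self-training [19], but here it is proved. Second, online principal component analysis [18], with the mixing step of [9], yields a matrix whose diagonal provides an auxiliary vote that is rarely useless. Third, on close events we make Perceptron updates in which each expert serves as a teacher for the others. Independent noisy teachers appear in [3, 10]. The difficulty here is that selecting the close events destroys the independence, and our update is built to restore it.

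In Section 4 we remove the margin when competences are bounded away from 1 (Theorem 2), and compare the strategy with the maximum likelihood estimator. In Section 5 we show that an additive term of order $m$ is necessary even with feedback, and that in general some margin is necessary too.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $s_+$ for $\max\{s,0\}$. For $x\in\{-1,1\}^m$, let $x^i$ be $x$ with its $i$th coordinate reversed. For a function $F$ on $\{-1,1\}^m$ let
$$\bar F_i(x)=\frac{F(x)+F(x^i)}2,\qquad \partial_iF(x)=\frac{F(x)-F(x^i)}2,\qquad |\nabla F|^2=\sum_i(\partial_iF)^2 .$$

## 2 Weighted Votes

There are $m\ge2$ experts and $n$ events. Before event $t$ an adversary chooses the outcome $y_t\in\{-1,1\}$ and the competences $p_t\in[1/2,1]^m$. The adversary knows the whole past and may toss coins. The experts then give estimates $x_t\in\{-1,1\}^m$. Given the past and the adversary's choice, these estimates are independent, and $x_{ti}=y_t$ with probability $p_{ti}$.

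A *strategy* estimates $y_t$ from $x_1,\dots,x_t$. We denote by $M(S)$ the expected number of mistakes of a strategy $S$ on the $n$ events.

Put $z_t=y_tx_t$ and $r_{ti}=2p_{ti}-1$. We write $\mathrm P_t$ and $\mathrm E_t$ for probability and expectation given everything that precedes the estimates $x_t$. Under $\mathrm P_t$ the coordinates of $z_t$ are independent and have means $r_{ti}\ge0$.

**Definition 1** A *weight vector* is a vector $v\ge0$ with $\|v\|=1$. For a nonrandom sequence $\mathbf v=v_1,\dots,v_n$ of weight vectors let
$$L_\gamma(\mathbf v)=\sum_{t=1}^n\mathrm P[v_t\cdot z_t\le\gamma],\qquad V(\mathbf v)=1+\sum_{t=1}^{n-1}\|v_{t+1}-v_t\| .$$
A single weight vector is identified with the constant sequence, for which $V=1$.

Negative weights would be of no use, since $z_{ti}$ stochastically dominates $-z_{ti}$.

The following lemma is proved in the Appendix. Its part (b) bounds the probability of a mistake by that of an observable event.

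**Lemma 1** *Let $z\in\{-1,1\}^m$ have independent coordinates with nonnegative means. Let $w\ge0$ and $\|w\|\le1$.*

*(a) With probability at least $1/2$, either $w\cdot z>0$, or $w\cdot z=0$ and $z_1=1$.*

*(b) $\mathrm P[w\cdot z\le0]\le3\,\mathrm P[|w\cdot z|\le3]$.*

*(c) If $\ell=\mathrm P[w\cdot z\le\gamma]\le3/4$, then $\mathrm E(\gamma-2-w\cdot z)_+\le2\ell$.*

## 3 A Mistake Bound without Feedback

**Theorem 1** *There exist a deterministic strategy $S$, working in time polynomial in $m$ per event, and an absolute constant $C$ with the following property. For every adversary as in Section 2, every $\gamma\ge7$ and every sequence $\mathbf v$ of weight vectors,*
$$M(S)\le\Big(\frac23+\frac C\gamma\Big)L_\gamma(\mathbf v)+C\,V(\mathbf v)\,m\Big(\frac1\gamma+\frac{\ln m}{\gamma^2}\Big).$$
*In particular, $M(S)\le L_{\gamma_0}(v)+O(m\log m)$ for every weight vector $v$, where $\gamma_0=\max\{7,3C\}$.*

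Time is counted in operations on real numbers, including the matrix exponential and logarithm.

We will use two facts about symmetric matrices (see [2]). The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. Operator monotonicity of the logarithm states that $X\succeq Y\succ0$ implies $\ln X\succeq\ln Y$.

**Proof of Theorem 1.** The strategy keeps a positive definite $m\times m$ matrix $W$ of trace 1 and a vector $w$ in the convex set $\mathcal K=\{w\ge0:\|w\|\le1\}$. Initially $W=\mathrm{Id}/m$ and $w=0$.

Given the estimates $x$, it returns the sign of $w\cdot x$. If $w\cdot x=0$, it follows the first expert. It then forms the auxiliary weight vector
$$u=\big(\sqrt{W_{11}},\dots,\sqrt{W_{mm}}\big)$$
and updates its state in two stages.

*First stage.* If $x^TWx\le16$, compute $Y=\exp(\ln W+xx^T/m)$ and replace $W$ by
$$\Big(1-\frac1m\Big)\frac Y{\operatorname{tr}Y}+\frac{\mathrm{Id}}{m^2}.$$
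Otherwise leave $W$ unchanged.

*Second stage.* Let $\varphi(s)=\min\{1,(4-|s|)_+\}$ and $\kappa(s)=1/\max\{1,|s|\}$. Both functions are 1-Lipschitz and take values in $[0,1]$. Put
$$A(x)=\varphi(w\cdot x)^2,\qquad B(x)=A(x)\,\kappa(u\cdot x).$$
Thus $A$ is a smoothed indicator of a close vote. For a vector $s$ and a scalar or vector valued function $F$ define
$$T_sF(x)=\sum_is_ix_i\bar F_i(x).$$
Let $\iota(x)=x$ and
$$\Delta=T_w(A\iota)+T_u(B\iota),\qquad \eta=\frac1{2080\,m}.$$
Replace $w$ by the point of $\mathcal K$ nearest to $w+\eta\Delta(x)$.

This completes the description of the strategy. Neither update changes when $x$ is replaced by $-x$. So in the analysis we may compute both with $z_t$ in place of $x_t$.

Fix $\gamma$ and $\mathbf v$, and write $L=L_\gamma(\mathbf v)$ and $V=V(\mathbf v)$. Let $W_t,u_t,w_t$ be the values used on event $t$. Put $\ell_t=\mathrm P_t[v_t\cdot z_t\le\gamma]$, so that $L=\mathrm E\sum_t\ell_t$. Call event $t$ *easy* if $\ell_t\le3/4$ and *hard* otherwise. Let $\chi_t=1$ if event $t$ is easy and $u_t\cdot r_t<1$, and let $\chi_t=0$ otherwise.

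The first stage ensures that the auxiliary vote is informative on almost all easy events.

**Lemma 2** $\ \mathrm E\sum_t\chi_t\le(96\,Vm\ln m+720\,L)/\gamma^2$.

**Proof.** Suppose that $W$ is updated on event $t$. The matrix $X=z_tz_t^T/m$ is a projection, so $e^X=\mathrm{Id}+(e-1)X$. The Golden–Thompson inequality gives
$$\operatorname{tr}Y\le1+(e-1)\,z_t^TW_tz_t/m\le1+28/m .$$
We have $W_{t+1}\succeq(1-1/m)Y/\operatorname{tr}Y$ and $\ln(1-1/m)\ge-2/m$. By monotonicity of the logarithm,
$$v_t^T(\ln W_{t+1}-\ln W_t)\,v_t\ge\frac{(v_t\cdot z_t)^2-30}m. \tag{1}$$
On events without an update the left side is 0.

All eigenvalues of every $\ln W_t$ lie in $[-2\ln m,0]$. Therefore replacing $v_t$ by $v_{t+1}$ changes $v_t^T(\ln W_{t+1})v_t$ by at most $4\ln m\,\|v_{t+1}-v_t\|$. So the left sides of (1), summed over all $t$, telescope to at most $4V\ln m$.

Let $N$ be the number of updates with $v_t\cdot z_t>\gamma$, and let $N'$ be the number of the other updates. We have shown that
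$$(\gamma^2-30)N\le4Vm\ln m+30N'.$$
Since $\mathrm EN'\le L$ and $\gamma^2-30\ge\gamma^2/3$, it follows that
$$\mathrm EN\le(12\,Vm\ln m+90\,L)/\gamma^2 .$$

Now suppose that $\chi_t=1$, and omit the index $t$. As $|W_{ij}|\le u_iu_j$ and $r\ge0$,
$$\mathrm E_t\,z^TWz=r^TWr+\sum_iW_{ii}(1-r_i^2)\le(u\cdot r)^2+1\le2 .$$
By Markov's inequality $W$ is updated with probability at least $7/8$. The event is easy, so $v\cdot z>\gamma$ with probability at least $1/4$. Hence it is counted in $N$ with probability at least $1/8$. Thus $\mathrm E\sum_t\chi_t\le8\,\mathrm EN$. $\Box$

We turn to the second stage. Fix an event $t$ and again omit the index. The function $\bar F_i$ does not depend on the $i$th coordinate. So independence gives
$$\mathrm E_t\,T_sF(z)=\sum_is_ir_i\,\mathrm E_t\bar F_i(z). \tag{2}$$
This identity is the reason for the form of the update. Consider the linear functional
$$\Lambda(G)=\mathrm E_t\big[T_w(AG)(z)+T_u(BG)(z)\big].$$
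The vectors $w,u,r$ are nonnegative, and $A$ and $B$ vanish where $|w\cdot z|\ge4$. Hence (2) shows that
$$\Lambda(G)\ge0\quad\text{if } G(z)\ge0\text{ for all } z \text{ with } |w\cdot z|<4. \tag{3}$$
Moreover $\mathrm E_t\Delta(z)=\Lambda(\iota)$. So on average $\Delta$ is a nonnegative combination of the vectors $z$ on which the vote is close. These are the updates a Perceptron would make if it knew the outcome.

Put $\lambda=\Lambda(1)$ and $a=\mathrm E_tA(z)$. The next lemma says that the total weight $\lambda$ of this combination is not too small.

**Lemma 3** *If $u\cdot r\ge1$, then $a\le12\lambda$.*

**Proof.** We have $\bar F_i\ge F/2$ for $F\ge0$. So (2) gives
$$\lambda\ge\tfrac12(w\cdot r)\,a+\tfrac12(u\cdot r)\,\mathrm E_tB(z).$$
If $w\cdot r\ge1$, the first term suffices.

Let $0\le w\cdot r<1$. Both $w\cdot z$ and $u\cdot z$ have variance at most 1. By Chebyshev's inequality, with probability at least $1/2$ both are within 2 of their means. In that case $A(z)=1$ and $B(z)\ge1/(u\cdot r+2)\ge1/(3\,u\cdot r)$. Therefore $\lambda\ge1/12\ge a/12$. $\Box$

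We also need to bound the noise in the update, and the harm done when $v$ has a small margin.

**Lemma 4** *(a) Always $\|\Delta(z)\|^2\le160m$. Moreover $\mathrm E_t\|\Delta(z)\|^2\le160m(a+\lambda)$.*

*(b) For every real $k$ the function $H_k(z)=(k-v\cdot z)_+$ satisfies*
$$\Lambda(H_k)\le10\,\mathrm E_tH_k(z)+2\,\mathrm P_t[v\cdot z\le k+2].$$

The proof is a calculation, given in the Appendix.

Define the progress on event $t$ by
$$g_t=\Delta_t\cdot(v_t-w_t)-\frac\eta2\|\Delta_t\|^2,$$
where $\Delta_t$ is the value of $\Delta$ on that event. Projection on $\mathcal K$ does not increase the distance to $v_t$. So, as usual in online gradient descent [22],
$$2\eta g_t\le\|w_t-v_t\|^2-\|w_{t+1}-v_t\|^2 .$$
We have $\|w_1-v_1\|=1$. Since $v_t$ and $v_{t+1}$ are unit vectors,
$$\|w_{t+1}-v_{t+1}\|^2-\|w_{t+1}-v_t\|^2=2w_{t+1}\cdot(v_t-v_{t+1})\le2\|v_{t+1}-v_t\| .$$
Summing, we obtain
$$\sum_tg_t\le V/\eta=2080\,Vm. \tag{4}$$

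Next we bound the progress from below. For any $k$, we have $v\cdot z-w\cdot z\ge k-4-H_k(z)$ wherever $|w\cdot z|<4$. By (3),
$$\mathrm E_t\,\Delta_t\cdot(v-w)=\Lambda(v\cdot z-w\cdot z)\ge(k-4)\lambda-\Lambda(H_k). \tag{5}$$

*Easy events.* Take $k=\gamma-2$. Lemmas 1(c) and 4(b) give $\Lambda(H_k)\le22\ell_t$. Lemma 3 gives $a_t\le12\lambda_t+\chi_t$. So by Lemma 4(a),
$$\frac\eta2\,\mathrm E_t\|\Delta_t\|^2\le\frac{a_t+\lambda_t}{26}\le\frac{\lambda_t}2+\chi_t .$$
As $\gamma-6.5\ge\gamma/14$, inequality (5) yields
$$\mathrm E_tg_t\ge\frac\gamma{14}\lambda_t-22\ell_t-\chi_t .$$
By Lemma 1(b), the probability of a mistake on this event is at most $3a_t\le36\lambda_t+3\chi_t$.

*Hard events.* Take $k=4$. The variable $v\cdot z$ has nonnegative mean and variance at most 1, so $\mathrm E_tH_4\le5$. Thus $\Lambda(H_4)\le52$, and
$$\mathrm E_tg_t\ge-53\ge-71\ell_t .$$
By Lemma 1(a), the probability of a mistake on this event is at most $1/2\le\frac23\ell_t$.

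Substituting both lower bounds in (4), we get
$$\frac\gamma{14}\,\mathrm E\sum_{t\text{ easy}}\lambda_t\le2080\,Vm+71L+\mathrm E\sum_t\chi_t .$$
Adding up the probabilities of mistakes now gives
$$M(S)\le\frac23L+\frac{504}\gamma\,(2080\,Vm+71L)+\Big(\frac{504}\gamma+3\Big)\mathrm E\sum_t\chi_t .$$
Lemma 2 completes the proof. $\Box$

**Remark 1.** The constants are large, and no attempt was made to reduce them. A margin never exceeds $\sqrt m$, so the theorem is about large groups of experts. A coefficient below 1 in front of $L_\gamma$ is no paradox, because $L_\gamma$ also counts events on which the vote is right.

## 4 Comparison with the Actual Error of a Vote

In this section $S$ is still the strategy of Theorem 1. We first show that the margin can be removed if no expert is ever nearly infallible.

**Theorem 2** *For every $\delta\in(0,1/2]$ there is a constant $c_\delta$ with the following property. Suppose that all competences lie in $[1/2,1-\delta]$. Let $\mathbf v$ be a sequence of weight vectors that changes at most $s$ times, and let $\varepsilon=\frac1n\sum_t\mathrm P[v_t\cdot z_t<0]$ be its expected error rate. Then*
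$$\frac{M(S)}n\le\varepsilon\,e^{c_\delta\sqrt{\ln(1/\varepsilon)}}+O\Big(\frac{(s+1)\,m\log m}n\Big),$$
*where the constant hidden in $O$ is absolute.*

For fixed $\delta$ the first term is $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.

An accurate vote may itself have small margins, so we will replace it by another one. The separation of the largest weights from the rest follows the critical index method of [16].

**Lemma 5** *For every weight vector $v$ and every $J\ge1$ there is a weight vector $v'$ with the following property. If $z$ has independent coordinates and $p_i=\mathrm P[z_i=1]\in[1/2,1-\delta]$ for all $i$, then*
$$\mathrm P[v'\cdot z\le7]\le e^{c\sqrt J}\big(\mathrm P[v\cdot z<0]+e^{-J}\big),$$
*where $c$ depends only on $\delta$.*

**Proof.** Let $d=\lceil224\sqrt J\rceil$. Take the $d$ experts of largest weight, or all experts if $m\le d$. Let $b>0$ be their total weight, and let $v^\circ$ be $v$ with their weights replaced by 0. All these experts are wrong with probability at least $\delta^d$. So
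$$\mathrm P[v^\circ\cdot z<b]\le\delta^{-d}\,\mathrm P[v\cdot z<0]. \tag{6}$$
If $v^\circ=0$, the left side is 1 and any $v'$ will do. Otherwise put $v'=v^\circ/\|v^\circ\|$. If $b>7\|v^\circ\|$, then (6) proves the lemma.

In the remaining case $v'_i\le7/d\le1/32$ for all $i$. Inequality (6) still bounds $\mathrm P[v'\cdot z\le0]$. We compare this with $\mathrm P[v'\cdot z\le7]$.

Form $z'$ from $z$ by setting coordinate $i$ to $-1$ with probability $32v'_i$, independently for all $i$. Let $\sigma=\sum_{i:z_i=1}v_i'^2$. Its mean is at least $1/2$, and $\sum_iv_i'^4\le49/d^2$. By Hoeffding's inequality,
$$\mathrm P[\sigma<1/4]\le e^{-d^2/392}\le e^{-J}.$$
Given a $z$ with $\sigma\ge1/4$, the decrease $v'\cdot z-v'\cdot z'$ has mean $64\sigma\ge16$ and variance at most 4. So it is at least 7 with probability at least $1/2$. Hence
$$\mathrm P[v'\cdot z\le7]\le2\,\mathrm P[v'\cdot z'\le0]+e^{-J}. \tag{7}$$

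The law of $z'$ has density $R=\prod_iR_i$ with respect to the law of $z$. Here $R_i=1-32v'_i$ if $z_i=1$, and $R_i=1+32v'_ip_i/(1-p_i)$ otherwise. The variables $R_i-1$ are independent and have mean 0. Each ranges over an interval of length at most $32v'_i/\delta$. Since $R\le\exp\sum_i(R_i-1)$, Hoeffding's lemma gives $\mathrm ER^\alpha\le e^{128\alpha^2/\delta^2}$ for all $\alpha>0$.

Take $\alpha=2\sqrt J$ and write $\pi=\mathrm P[v'\cdot z\le0]$. By Hölder's inequality,
$$\mathrm P[v'\cdot z'\le0]\le e^{128\alpha/\delta^2}\pi^{1-1/\alpha}\le e^{128\alpha/\delta^2+J/\alpha}\,(\pi+e^{-J}).$$
The last step is checked separately for $\pi\ge e^{-J}$ and for $\pi<e^{-J}$. Together with (6) and (7) this proves the lemma. $\Box$

**Proof of Theorem 2.** We have $\varepsilon\ge\delta^m>0$, and $\varepsilon\le1/2$ by Lemma 1(a). Apply Lemma 5 with $J=\ln(e/\varepsilon)$ to every $v_t$ and to the law $\mathrm P_t$. The vector $v'_t$ depends only on $v_t$ and $J$. So the sequence $\mathbf v'$ is nonrandom and $V(\mathbf v')\le1+2s$. Also $L_7(\mathbf v')\le2e^{c\sqrt J}\varepsilon n$. It remains to apply Theorem 1 with $\gamma=7$. $\Box$

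Now we compare $S$ with the benchmark of [14]. For $q\in[1/2,1)^m$, let $\Theta(q)$ be the probability that the maximum likelihood estimator is correct when the competences $q$ are known. That estimator is the vote with weights $h_i=\frac12\ln\frac{q_i}{1-q_i}$. We denote this vector by $h(q)$.

**Corollary 1** *Let $q_1,\dots,q_n\in[1/2,1)^m$ be nonrandom vectors, unknown to the strategy, with $h_t=h(q_t)\ne0$. Suppose that $p_{ti}\ge q_{ti}$ for all $t$ and $i$. Put $v_t=h_t/\|h_t\|$. Then*
$$M(S)=O\Big(\sum_te^{8\|h_t\|}\big(1-\Theta(q_t)\big)+V(\mathbf v)\,m\log m\Big).$$

**Proof.** Fix $t$ and omit the index. Let $I_i=\ln\cosh h_i$ and $I=\sum_iI_i$. Since $p_i\ge q_i$, we have $\mathrm E_te^{-h_iz_i}\le2\sqrt{q_i(1-q_i)}=e^{-I_i}$. By Markov's inequality,
$$\mathrm P_t[v\cdot z\le7]\le e^{7\|h\|-I}.$$
Under the competences $q$, a vector $z$ has probability $2^{-m}e^{h\cdot z-I}$. So, for $\xi$ uniform on $\{-1,1\}^m$, Jensen's inequality gives
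$$1-\Theta(q)=\tfrac12e^{-I}\,\mathrm Ee^{-|h\cdot\xi|}\ge\tfrac12e^{-I-\|h\|} \tag{8}$$
(compare the bounds in [1]). Apply Theorem 1 with $\gamma=7$. $\Box$

**Example 1** Let $q_t=q$ for all $t$. Thus each expert has an unknown lower bound on his or her competence, and nothing else is assumed. From $\ln\cosh h\ge\sqrt{1+h^2}-1$ we get $\|h\|^2\le I(2+\max_iI_i)$. Suppose that $I\to\infty$ and that no single expert dominates, in the sense that $\max_iI_i=o(I)$. Then the error rate of $S$ is at most
$$e^{-(1-o(1))I}+O(m\log m/n).$$
This is the optimal exponent found in [8] for constant competences. By (8), it cannot be improved even when $q$ is known.

**Example 2** In the model of [20], the log-odds of expert $i$ on event $t$ is a product $\alpha_i\beta_t$. Suppose that $\alpha\ge0$, $\alpha\ne0$ and all $\beta_t>0$. Then Corollary 1 applies with $q_t=p_t$ and $V=1$. So it compares $S$ with the estimator that knows every ability $\alpha_i$ and every $\beta_t$.

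## 5 Lower Bounds

The next theorem shows that neither the margin nor the additive term can be dropped from Theorem 1. It holds for randomized strategies too.

**Theorem 3** *(a) Let $0\le\delta\le1/2$. For every strategy $S'$ there are outcomes and constant competences, one equal to $1-\delta$ and the others to $1/2$, for which $M(S')\ge n/4$.*

*(b) For all $K,\gamma>0$ there is $c>0$ such that for all large $m$ there is an $n$ with the following property. For every strategy $S'$, even one that is told each outcome after estimating it, there are outcomes, constant competences in $[1/2,3/4]$ and a weight vector $v$ with*
$$M(S')\ge K\,L_\gamma(v)+cm .$$

In part (a) with $\delta=0$, the vote that follows the best expert has $L_\gamma=0$ for every $\gamma<1$. So no analogue of Theorem 1 holds for margins below 1. With small $\delta>0$, part (a) shows that the factor multiplying $\varepsilon$ in Theorem 2 must depend on $\delta$.

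**Proof.** In both parts we choose the outcomes independently and uniformly. A fixed outcome sequence is then obtained by averaging.

(a) Let the good expert be number $i\in\{1,2\}$. In both cases the vectors $x_t$ are independent and uniform. Given all of them, $y_t$ has mean $(1-2\delta)x_{ti}$. Let $f_t$ be the answer of the strategy. The average of $\mathrm Ef_ty_t$ over the two cases is at most $\frac12\mathrm E|x_{t1}+x_{t2}|=1/2$. So in one of the cases the error rate is at least $1/4$.

(b) Let $\theta\ge1$ be a large constant, and put
$$\alpha=\frac1{12\theta^2},\qquad \rho=\frac\theta{\sqrt{\alpha m}},\qquad n=\lfloor\rho^{-2}\rfloor=\Big\lfloor\frac m{12\theta^4}\Big\rfloor .$$
Make each expert *skilled* independently with probability $\alpha$. Skilled experts have $r_i=\rho$ and the others have $r_i=0$. For large $m$ we have $\rho\le1/2$.

Given the past estimates and outcomes, the experts are still skilled independently. Expert $i$ is skilled with probability
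$$\alpha_i=\frac{\alpha R_i}{\alpha R_i+1-\alpha},\qquad R_i=\prod_{j<t}(1+\rho z_{ji}).$$
Let $\mathrm E_0$ denote expectation for an unskilled expert. Then
$$\mathrm E\alpha_i^2=\mathrm E_0\frac{\alpha^2R_i^2}{\alpha R_i+1-\alpha}\le\frac{\alpha^2(1+\rho^2)^n}{1-\alpha}\le6\alpha^2 .$$
Given the past, $z_t$ has a product law $Q$ with means $\rho\alpha_i$. By the Cauchy–Schwarz inequality, any estimate of $y_t$ is wrong with probability at least
$$\frac12\sum_z\min\{Q(z),Q(-z)\}\ge\frac14\Big(\sum_z\sqrt{Q(z)Q(-z)}\Big)^2=\frac14\prod_i(1-\rho^2\alpha_i^2).$$
The mean of the right side is at least $\frac14(1-6\alpha^2\rho^2m)=1/8$.

Let $v$ give equal weights to the skilled experts and weight 0 to the others (if there are no skilled experts, take any $v$). With probability tending to 1 there are at least $\alpha m/2$ skilled experts, and then $v\cdot r\ge\theta/\sqrt2$. In that case Chebyshev's inequality bounds the probability of $v\cdot z_t\le\gamma$ by $(\theta/\sqrt2-\gamma)^{-2}$.

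Choose $\theta$, and then $m$, so large that the mean of $L_\gamma(v)$ is at most $n/(16K)$. Then the mean of $M(S')-KL_\gamma(v)$ is at least $n/16$. $\Box$

## 6 Conclusion

For constant $\gamma$, the additive term in Theorem 1 lies between $m$ and $m\log m$, and the lower bound holds even with feedback. We do not know whether the logarithm is a real cost of never seeing the outcomes.

A second question concerns the margin. Theorem 1 holds from 7 on and fails below 1, and the exact threshold is open. We also do not know whether the factor $e^{c_\delta\sqrt{\ln(1/\varepsilon)}}$ in Theorem 2 can be replaced by a constant depending only on $\delta$.

Finally, the proof uses the symmetry between the two outcomes. Is there a similar bound for events with three or more outcomes?

## 7 Appendix. Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** (a) The set described contains exactly one of $z$ and $-z$ for every $z$. So it has probability $1/2$ when all means are 0. It is closed under increasing coordinates, so raising the means cannot lower its probability.

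For (b) and (c) we use the Efron–Stein inequality [5]. For independent signs it gives $\operatorname{Var}F\le\mathrm E|\nabla F|^2$. If $F$ vanishes with probability at least $\beta>0$, then $(\mathrm EF)^2\le(1-\beta)\mathrm EF^2$ by the Cauchy–Schwarz inequality. Therefore
$$\mathrm EF^2\le\beta^{-1}\,\mathrm E|\nabla F|^2. \tag{9}$$
Reversing coordinate $i$ changes $w\cdot z$ by $2w_i\le2$. So every 1-Lipschitz function $F$ of $w\cdot z$ has $|\nabla F|\le1$.

(b) Let $F=\min\{1,(-w\cdot z)_+\}$. By (a) we may take $\beta=1/2$. Also $\nabla F=0$ where $|w\cdot z|>3$. By (9),
$$\mathrm P[w\cdot z\le-1]\le\mathrm EF^2\le2\,\mathrm P[|w\cdot z|\le3].$$
It remains to add the probability that $-1<w\cdot z\le0$.

(c) Let $F=(\gamma-2-w\cdot z)_+$. Both $F$ and $\nabla F$ vanish where $w\cdot z>\gamma$. So (9) with $\beta=1/4$ gives $\mathrm EF^2\le4\ell$. Hence $\mathrm EF\le\sqrt{\ell\,\mathrm EF^2}\le2\ell$. $\Box$

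**Proof of Lemma 4.** We begin with some pointwise estimates. Since $\varphi$ is 1-Lipschitz,
$$|\partial_iA(z)|\le w_i\big(\varphi(w\cdot z)+\varphi(w\cdot z^i)\big).$$
Squaring and summing, we get
$$|\nabla A|^2\le4\sum_iw_i^2\bar A_i\le4. \tag{10}$$
For any $F$ and $G$ we have the product rule
$$\partial_i(FG)(z)=F(z)\,\partial_iG(z)+G(z^i)\,\partial_iF(z). \tag{11}$$
Applied to $B=A\,\kappa(u\cdot z)$, it gives $|\partial_iB|\le u_iA+|\partial_iA|$. So
$$|\nabla B|\le A+|\nabla A|\le3. \tag{12}$$
From the definitions,
$$|w\cdot z|\,A\le4A,\qquad|u\cdot z|\,B\le A,\qquad B\le A\le1. \tag{13}$$
Finally, $\bar F_i=F-\partial_iF$. Therefore
$$T_sF(z)=(s\cdot z)F(z)-\sum_is_iz_i\,\partial_iF(z). \tag{14}$$

(a) By (11) and (14), for a scalar function $F\ge0$,
$$T_s(F\iota)(z)=(s\cdot z)F(z)\,z-F(z)\,s-\sum_is_iz_i\,\partial_iF(z)\,z^i .$$
If $\|s\|\le1$, the norm of this vector is at most $\sqrt m\,(|s\cdot z|F+F+|\nabla F|)$. We apply this to the pairs $(w,A)$ and $(u,B)$. By (12) and (13),
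$$\|\Delta\|\le\sqrt m\,\big(8A+2|\nabla A|\big).$$
By (10),
$$\|\Delta\|^2\le m\Big(128A+32\sum_iw_i^2\bar A_i\Big)\le160m .$$
Each value of $z_i$ has probability at least $(1-r_i)/2$. So $a\ge(1-r_i)\,\mathrm E_t\bar A_i$. Using $w_i^2\le w_i$ and (2), we obtain
$$\sum_iw_i^2\,\mathrm E_t\bar A_i\le a+\sum_iw_ir_i\,\mathrm E_t\bar A_i\le a+\lambda .$$
Hence $\mathrm E_t\|\Delta\|^2\le160m(a+\lambda)$.

(b) Write $H=H_k$, and let $\psi$ be the indicator of $v\cdot z\le k+2$. Then $|\nabla H|\le\psi$. If $0\le F\le1$ and $\|s\|\le1$, then (11) and (14) give
$$|T_s(FH)|\le\big(|s\cdot z|F+|\nabla F|\big)H+\psi .$$
By (10), (12) and (13), the right side is at most $6H+\psi$ for the pair $(w,A)$ and at most $4H+\psi$ for the pair $(u,B)$. Adding these and taking expectations proves (b). $\Box$
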